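\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{Randomized Mirror Descent with Averaged Queries: Expected Error $\widetilde O(\sqrt n/N)$ for Non-Smooth Lipschitz Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized Mirror Descent with Averaged Queries}
\institute{}
\maketitle

\begin{abstract}
The rate $O(N^{-1/2})$ of mirror descent is optimal while the number of iterations $N$ is at most of the order of the dimension $n$. We show that beyond this point it improves to nearly $\sqrt n/N$, at the same order of cost per iteration. Our method starts at random, evaluates subgradients at the running weighted average of its iterates, and uses random weights and non-monotone step sizes. Given exact subgradients bounded by $M$ and a $\sigma$-strongly convex prox-function of range $R$ on a compact convex set, it minimizes a convex function with expected error at most $200M\sqrt{nR/\sigma}\,(1+\log N)/N$. Two variants each cost one more logarithmic factor. A Lipschitz-free variant needs neither $M$ nor $N$, and its error is bounded relative to the largest observed subgradient norm. A composite variant requires only the linearized part to be Lipschitz. If the subgradients are evaluated at the iterates themselves, no step sizes or weights improve on $N^{-1/2}$, already for the Euclidean method on a disk.
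\keywords{Mirror descent \and Weak ergodic convergence \and Random step size \and Non-smooth convex optimization \and Lipschitz-free method}
\subclass{90C25 \and 90C30 \and 68W20}
\end{abstract}

\section{Introduction}

Mirror descent \cite{NY,BT} is a standard method for minimizing a non-smooth convex function over a simple set. An iteration takes one subgradient and one prox step, and only a few vectors are stored. After $N$ iterations the error is $O(M\sqrt{R/\sigma}\,N^{-1/2})$, where $M$ is the Lipschitz constant of the objective, and $R$ and $\sigma$ are the range and the strong convexity parameter of the prox-function.

Much work has gone into the choice of the step sizes and of the weights that form the output. Zhu et al.\ \cite{Zhu} obtained the rate $O(N^{-1/2})$ for time-varying step sizes with a family of weighted averages, which they call weak ergodic. Alkousa et al.\ \cite{Alkousa} carried this over to mirror descent. Xia et al.\ \cite{Xia} and Yuan and Alkousa \cite{YA} made the step sizes Lipschitz-free, replacing $M$ by the largest subgradient norm met during the run. Exact dimension-free worst cases are studied in \cite{ZG,Zoll}.

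The rate $N^{-1/2}$ is called optimal in these works, but the matching lower bound \cite{NY,BGP} requires $N=O(n)$, where $n$ is the dimension. For larger $N$, cutting-plane methods converge linearly, at the price of order $n^2$ storage and work per iteration \cite{JLSW}. Little is known between these extremes \cite{WS}. With linear storage, the recursive method of \cite{BZJ} improves on the subgradient method only for accuracies $\varepsilon\le n^{-\Omega(n)}$. For feasibility problems given by a separation oracle, linear memory essentially forces $\varepsilon^{-2}$ queries at polynomially small $\varepsilon$ \cite{Blanchard}. Smoothing gives the rate $1/N$ when the objective has an explicit max-structure \cite{Nes05}, while randomized smoothing still takes order $\varepsilon^{-2}$ subgradients in total \cite{DBW}.

In this paper we ask whether step sizes and weights can take mirror descent past $N^{-1/2}$ when $N\gg n$. In the usual scheme they cannot, even for the Euclidean method on a disk (Proposition~\ref{prop:plane}). They can once the subgradient is evaluated at the weak ergodic average. For every $M$-Lipschitz convex function on a compact convex set, with exact subgradients and a random start, our rule gives
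\[
\E f(\hx^N)-f(x^*)\le 200\,M\sqrt{\frac R\sigma}\cdot\frac{\sqrt n\,(1+\log N)}{N}
\]
(Theorem~\ref{thm:main}). On the Euclidean unit ball with $M=1$, this means $\widetilde O(\sqrt n/\varepsilon)$ subgradients with $O(n)$ storage and work per iteration. To our knowledge, no method with such storage was known to need only $\operatorname{poly}(n)\,\varepsilon^{-c}$ subgradients for some $c<2$. Theorem~\ref{thm:free} is a Lipschitz-free version in the sense of \cite{Xia,YA}. Theorem~\ref{thm:comp} allows an additional non-negative continuous convex term that need not be Lipschitz. Each loses one more logarithmic factor.

The usual analysis pays $\gamma_k^2M^2/(2\sigma)$ for a step of size $\gamma_k$, which forces steps of order $N^{-1/2}$. Our rule makes a step more likely when the average is moving uphill. This acts as friction along the current subgradient only, and it is tuned to cancel the quadratic terms. A change of variables in the $2n$-dimensional state space proves the cancellation (Lemma~\ref{lem:volume}), and steps of order $n^{-1/2}/\log N$ become admissible.

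Several ingredients are known. Dual averaging is due to Nesterov \cite{Nes09}, and its composite form to Xiao \cite{Xiao}. Querying at the average is due to Nesterov and Shikhman \cite{NS}, who proved the rate $N^{-1/2}$ for it; see also \cite{Cutkosky}. Exponentially distributed steps appear in \cite{Even,ZC}. The closest idea comes from sampling: the bouncy particle sampler \cite{BPS} changes its velocity along the gradient at a rate determined by the directional derivative, and such processes can mix at a ballistic rather than diffusive speed \cite{LW}. The proof of Lemma~\ref{lem:volume} is a time-reversal argument of the kind used for fluctuation theorems \cite{Seifert}.

\section{Fundamentals for mirror descent with random step sizes}

Let $(\mathbf E,\|\cdot\|)$ be a normed space of dimension $n$, with dual space $(\mathbf E^*,\|\cdot\|_*)$. Let $Q\subset\mathbf E$ be a compact convex set. We take its interior to be non-empty, passing to the affine hull if necessary. The following assumption is in force throughout.

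\begin{assumption}\label{ass:psi}
The prox-function $\psi:Q\to\mathbb R$ is continuous and $\sigma$-strongly convex, and $\max_Q\psi-\min_Q\psi\le R$.
\end{assumption}

By strong convexity, the diameter of $Q$ is at most $D:=2\sqrt{2R/\sigma}$. The functions $f,h:Q\to\mathbb R$ are always convex and continuous, and $\nabla f$ denotes a Borel selection of subgradients on $\intr Q$. Fix $x^*\in Q$. For $\theta\in\mathbf E^*$ and $\Gamma\ge0$, put
\[
W(\theta,\Gamma)=\max_{x\in Q}\bigl\{\langle\theta,x-x^*\rangle-\Gamma\bigl(h(x)-h(x^*)\bigr)-\psi(x)+\psi(x^*)\bigr\}\ge0 .
\]
The maximizer $X(\theta,\Gamma)$ is unique, is continuous in $(\theta,\Gamma)$, and does not depend on $x^*$. Computing it is one prox step. When $h=0$ we omit $\Gamma$.

\begin{lemma}\label{lem:mirror}
Let $g\in\mathbf E^*$, $l(x)=\langle g,x\rangle+h(x)$ and $x_t=X(\theta-tg,\Gamma+t)$. For every $\gamma\ge0$,
\begin{align}
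W(\theta-\gamma g,\Gamma+\gamma)-W(\theta,\Gamma)&=-\int_0^\gamma\bigl(l(x_t)-l(x^*)\bigr)\,dt,\label{eq:W}\\
\sigma\|x_0-x_\gamma\|^2&\le\gamma\bigl(l(x_0)-l(x_\gamma)\bigr).\label{eq:stab}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{eq:W} is Danskin's formula, integrated in $t$. The functions maximized by $x_0$ and $x_\gamma$ are $\sigma$-strongly concave and differ by $\gamma l$ plus a constant. Each is larger at its own maximizer than at the other point by at least $\frac\sigma2\|x_0-x_\gamma\|^2$. Adding these two inequalities gives \eqref{eq:stab}. \qed
\end{proof}

\noindent\textbf{Exponential variables.} If $\tau\sim\Exp(1)$ and $u$ is a bounded Borel function, then Fubini's theorem gives
\begin{equation}\label{eq:exp}
\E\int_0^\tau u(s)\,ds=\int_0^\infty u(s)e^{-s}\,ds=\E\,u(\tau).
\end{equation}
For $v\in[-\frac14,\frac14]$, we write $a\sim\mathcal A(v)$ if $a=0$ with probability $\frac12-v$, and otherwise $a=2\tau$ with an independent $\tau\sim\Exp(1)$. By \eqref{eq:exp},
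\begin{equation}\label{eq:A}
\E a=1+2v\in\bigl[\tfrac12,\tfrac32\bigr],\qquad \E\int_0^au(s)\,ds=(1+2v)\,\E\,u(2\tau).
\end{equation}
Every draw below uses fresh randomness.

\section{Mirror descent with averaged queries for constrained problem}

Let $x^*$ be a solution of the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}f(x).
\end{equation}

\subsection{Limits of step size rules for the usual scheme}

Let $Q$ be the Euclidean unit disk, $\psi=\frac12\|\cdot\|_2^2$, and $P_Q$ the projection onto $Q$. Consider the iterations
\begin{equation}\label{eq:usual}
x^k=P_Q(\theta^k),\quad\theta^{k+1}=c_k\bigl(\theta^k-\gamma_k\nabla f(x^k)\bigr),\quad\gamma_k\ge0,\quad 0<c_k\le1 .
\end{equation}
Since $P_Q$ is a rescaling, they include the mirror descent method of \cite{YA} for this $Q$ and $\psi$, as well as dual averaging.

\begin{proposition}\label{prop:plane}
For every $N\ge1$ there are convex $3$-Lipschitz functions $f_0,f_1$ on $\mathbb R^2$, with subgradient oracles, that have the following property. For all $\|\theta^1\|_2\le\frac18$ and all $\gamma_k,c_k$ in \eqref{eq:usual}, their values and subgradients agree at $x^1,\dots,x^N$, while
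\[
\bigl(f_0(x)-\min\nolimits_Qf_0\bigr)+\bigl(f_1(x)-\min\nolimits_Qf_1\bigr)\ge\frac1{20\sqrt N}\qquad\forall x\in Q .
\]
Hence every rule for the step sizes and the output, possibly adaptive and randomized, has expected error at least $1/(40\sqrt N)$ on one of them.
\end{proposition}

\begin{proof}
Put $\delta=1/(10\sqrt N)$ and, for $x=(u,v)$,
\[
f_0(x)=\max\{|v|+\delta(1-u),\ 2|v|-2\delta(1-u)\},\qquad f_1(x)=\max\{f_0(x),\delta u\}.
\]
Their minima on $Q$ are $0$ and $\delta/2$, and $f_0+f_1\ge\delta$. This proves the stated inequality. Where $f_0=f_1$, let both oracles return the gradient of the same active affine piece of $f_0$.

Let $\Phi(u,v)=u-\delta|v|$. If $f_0(x)\ne f_1(x)$ at $x\in Q$, then $u>\frac12$ and $|v|<\delta$, so $\Phi(x)>0.49$. Since $\Phi$ is positively homogeneous, it suffices to prove by induction that
\[
\Phi(\theta^k)\le\tfrac18+24\delta^2(k-1)<0.4,\qquad k\le N .
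\]
Write $\theta^k=(p,q)$, $x^k=(u,v)$ and $\theta'=\theta^k-\gamma_k\nabla f_0(x^k)$. If the subgradient is $(2\delta,\pm2)$, then $\Phi(\theta')\le\Phi(\theta^k)$. Otherwise it is $(-\delta,\pm1)$, and then $|v|\le3\delta(1-u)\le6\delta$ and
\[
\Phi(\theta')\le p+\delta\gamma_k-\delta(\gamma_k-|q|)=p+\delta|q| .
\]
If $\|\theta^k\|_2\le2$, then $|q|\le12\delta$, so $\Phi(\theta')\le\Phi(\theta^k)+24\delta^2$. If $\|\theta^k\|_2>2$, then $|q|\le0.6\|\theta^k\|_2$ and $|p|\ge0.8\|\theta^k\|_2$. In this case $\Phi(\theta^k)<0.4$ forces $p<0$, and so $\Phi(\theta')<0$. Multiplication by $c_k$ preserves a positive upper bound on $\Phi$, which completes the induction. \qed
\end{proof}

\subsection{Mirror descent with averaged queries}

Given $N\ge1$ and $M>0$, set
\begin{equation}\label{eq:param}
\Lambda=1+\log N,\qquad\beta=8\Lambda,\qquad T=\frac R{n\Lambda},\qquad\eta=\frac{\sqrt{\sigma R}}{16M\Lambda\sqrt n},
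\end{equation}
so that $\eta^2M^2/(\sigma T)=1/(32\beta)$. Define
\begin{equation}\label{eq:phi}
\phi(w)=\int_0^w\max\bigl\{0,\,1-e^{\beta(|s|-1/4)}\bigr\}\,ds,\qquad r(w)=w-\phi(w).
\end{equation}
The function $\phi$ has a closed form. It is a smoothed truncation of $w$ to $[-\frac14,\frac14]$.

\begin{algorithm}[!ht]
\caption{Mirror Descent with Averaged Queries.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$ and the parameters \eqref{eq:param}.
\STATE Draw $\hx^0$ uniformly from $Q$ and $\theta^1$ uniformly from $\{\|\theta\|_*\le\eta M\}$.
\FOR{$k=1,2,\dots,N$}
\STATE $x^k=X(\theta^k)=\arg\min_{x\in Q}\{\psi(x)-\langle\theta^k,x\rangle\}$,
\STATE draw $\tau_k\sim\Exp(1)$ and set $\hx^k=x^k+e^{-2\tau_k/k}(\hx^{k-1}-x^k)$,
\STATE $g_k=\nabla f(\hx^k)$ and $w_k=\frac\eta T\langle g_k,x^k-\hx^k\rangle$,
\STATE draw $a_k\sim\mathcal A(\phi(w_k))$ and set $\gamma_k=\eta a_k$, \ $\theta^{k+1}=\theta^k-\gamma_kg_k$.
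\ENDFOR
\end{algorithmic}
\end{algorithm}

Almost surely all queries $\hx^k$ lie in $\intr Q$. The output $\hx^N$ is a convex combination of $\hx^0,x^1,\dots,x^N$ in which the expected weight of $x^k$ is proportional to $k+1$. It is thus a randomized form of the weak ergodic average with $m=2$ in \cite{YA}.

\begin{theorem}\label{thm:main}
Let $f$ be convex and continuous on $Q$, with $\|\nabla f\|_*\le M$ on $\intr Q$. Then Algorithm~\ref{alg:main}, applied to problem \eqref{eq:problem}, satisfies
\[
\E f(\hx^N)-f(x^*)\le200\,M\sqrt{\frac{nR}\sigma}\cdot\frac{1+\log N}{N+1}.
\]
\end{theorem}

The proof splits the error terms according to $w=\phi(w)+r(w)$. The first lemma bounds the contribution of $\phi$ over all $N$ iterations by $O(n\Lambda)$. It is the source of the dependence on the dimension.

\begin{lemma}{\bf(Volume lemma)}\label{lem:volume}
Let $(\mathbf Z,|\cdot|)$ be a normed space of dimension $d$. Let $X:\mathbf Z\to Q$, $U:\mathbf E\to\mathbf Z$ and $\varphi:\mathbf E\times\mathbf Z\to[-\frac14,\frac14]$ be Borel maps with $|U|\le c$. For $t\in\mathbb R$ put
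\[
S_t(y,z)=\bigl(X(z)+e^{-t}(y-X(z)),\,z\bigr),\qquad K_t(y,z)=\bigl(y,\,z-tU(y)\bigr).
\]
Let $\xi_0$ be uniform on $Q\times B$, where $B\subset\mathbf Z$ is a ball of radius $1$. For $k\ge1$ let
\[
\xi_k'=S_{2\tau_k/k}\,\xi_{k-1},\quad\tau_k\sim\Exp(1),\qquad\xi_k=K_{a_k}\xi_k',\quad a_k\sim\mathcal A(\varphi(\xi_k')).
\]
Then
\[
\sum_{k=1}^N\E\Bigl[\varphi(\xi_k')-\int_0^{a_k}\varphi(K_s\xi_k')\,ds\Bigr]\le2n\Lambda+d+d\log\bigl(1+\tfrac32cN\bigr)+\log\tfrac53 .
\]
\end{lemma}

\begin{proof}
Both $(S_t)$ and $(K_t)$ are one-parameter groups. By Fubini's theorem, $S_t$ multiplies Lebesgue measure on $\mathbf E\times\mathbf Z$ by $e^{-nt}$, and $K_t$ preserves it. We also use that
\begin{equation}\label{eq:hazard}
\int_0^\infty q(t)\,e^{-\int_0^tq(s)ds}\,dt=1\quad\text{for Borel }q:[0,\infty)\to[\tfrac14,\tfrac54].
\end{equation}
Let $H\ge0$ be a Borel function on $\mathbf E\times\mathbf Z$, and let $\lambda=2/k$. With $\tau\sim\Exp(1)$ and $a\sim\mathcal A(\varphi(\xi))$, define
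\begin{align*}
(\mathcal S_kH)(\xi)&=\E\Bigl[e^{\int_0^\tau\varphi(S_{\lambda s}\xi)ds-n\lambda\tau}H(S_{\lambda\tau}\xi)\Bigr],\\
(\mathcal KH)(\xi)&=\E\Bigl[e^{-\int_0^a\varphi(K_s\xi)ds}H(K_a\xi)\Bigr].
\end{align*}
Put $q_1=1-\varphi$. Substituting $\zeta=S_{\lambda t}\xi$ and using \eqref{eq:hazard}, we get
\begin{align}
\int q_1\,\mathcal S_kH\,d\xi
&=\int_0^\infty\!\!\int q_1(\xi)\,e^{-\int_0^tq_1(S_{\lambda s}\xi)ds}H(S_{\lambda t}\xi)\,e^{-n\lambda t}\,d\xi\,dt\nonumber\\
&=\int H(\zeta)\int_0^\infty q_1(S_{-\lambda t}\zeta)\,e^{-\int_0^tq_1(S_{-\lambda s}\zeta)ds}\,dt\,d\zeta=\int H\,d\zeta.\label{eq:S}
\end{align}
Put $q_2=\frac12+\varphi$. Separating the case $a=0$ and substituting $\zeta=K_t\xi$, we get in the same way
\begin{align}
\int\mathcal KH\,d\xi
&=\int(\tfrac12-\varphi)H\,d\xi+\frac12\int_0^\infty\!\!\int q_2(\xi)\,e^{-\int_0^tq_2(K_s\xi)ds}H(K_t\xi)\,d\xi\,dt\nonumber\\
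&=\int(\tfrac12-\varphi)H\,d\xi+\frac12\int H\,d\zeta=\int q_1H\,d\xi.\label{eq:K}
\end{align}
By \eqref{eq:S} and \eqref{eq:K}, the operator $\mathcal P_k=\mathcal S_k\mathcal K$ satisfies $\int q_1\mathcal P_kH=\int q_1H$.

Now let
\[
\Sigma=\sum_{k=1}^N\Bigl(\int_0^{\tau_k}\varphi(S_{2s/k}\,\xi_{k-1})\,ds-\frac{2n\tau_k}k-\int_0^{a_k}\varphi(K_s\xi_k')\,ds\Bigr).
\]
The Markov property and the bounds $\frac34\le q_1\le\frac54$ give
\begin{align}
\E\bigl[e^\Sigma H(\xi_N)\bigr]&=\frac{\int_{Q\times B}\mathcal P_1\cdots\mathcal P_NH}{\vol(Q\times B)}\nonumber\\
&\le\frac43\cdot\frac{\int q_1\mathcal P_1\cdots\mathcal P_NH}{\vol(Q\times B)}\le\frac53\cdot\frac{\int H}{\vol(Q\times B)}.\label{eq:fluct}
\end{align}
Let $\bar z$ be the center of $B$, let $\rho=1+\frac32cN$, and choose
\[
H(y,z)=\mathbf 1_Q(y)\,e^{-d|z-\bar z|/\rho}.
\]
Then $\int H=d!\,(\rho/d)^d\vol(Q\times B)\le\rho^d\vol(Q\times B)$. Writing $\xi_N=(y_N,z_N)$, we have $y_N\in Q$, and $\E|z_N-\bar z|\le\rho$ by \eqref{eq:A}. Thus $\E\log H(\xi_N)\ge-d$, and Jensen's inequality turns \eqref{eq:fluct} into
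\[
\E\Sigma\le d+d\log\rho+\log\tfrac53 .
\]
By \eqref{eq:exp}, the first integral in the $k$-th term of $\Sigma$ has expectation $\E\varphi(\xi_k')$. Since $\sum_{k\le N}2n/k\le2n\Lambda$, the lemma follows. \qed
\end{proof}

The second lemma shows that the truncation costs almost nothing. Its parameter $b$ is needed only in Section~\ref{sec:comp}.

\begin{lemma}{\bf(Truncation lemma)}\label{lem:trunc}
Let $b\ge0$, and let $w:[0,\infty)\to\mathbb R$ be a bounded Borel function with $w(s)\ge w(0)-s/(32\beta)-b$ for all $s$. If $a\sim\mathcal A(\phi(w(0)))$, then
\[
r(w(0))-\E\int_0^ar(w(s))\,ds\le\frac1{10N}+\frac32b .
\]
\end{lemma}

\begin{proof}
Write $w_0=w(0)$. By \eqref{eq:phi}, $r'(u)=\min\{1,e^{\beta(|u|-1/4)}\}$. Hence $r$ is increasing and $1$-Lipschitz, and $\log r'$ is $\beta$-Lipschitz. It follows that
\[
r(w_0)-r(w(s))\le r'(w_0)\,\frac{e^{s/32}-1}\beta+b .
\]
For $\tau\sim\Exp(1)$ we have $\E e^{\tau/16}-1=\frac1{15}$. By \eqref{eq:A}, the quantity to be bounded is
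\begin{multline*}
-2\phi(w_0)r(w_0)+\bigl(1+2\phi(w_0)\bigr)\E\bigl[r(w_0)-r(w(2\tau))\bigr]\\
\le-2\phi(w_0)r(w_0)+\frac{r'(w_0)}{10\beta}+\frac32b .
\end{multline*}
Note that $\phi(w_0)r(w_0)\ge0$. If $|w_0|\le\frac18$, then $r'(w_0)\le e^{-\Lambda}\le1/N$, and we are done. If $|w_0|>\frac18$, then $|\phi(w_0)|\ge(1-e^{-\Lambda})/8\ge\frac1{20}$. Integrating $r'$ shows that $r'\le\beta|r|+e^{-\beta/4}$ everywhere. The first two terms on the right therefore sum to at most $e^{-\beta/4}/(10\beta)\le1/(10N)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\Delta_k=\E f(\hx^k)-f(x^*)$ and
\[
w_k(s)=\frac\eta T\bigl\langle g_k,X(\theta^k-s\eta g_k)-\hx^k\bigr\rangle,\qquad\text{so that }w_k(0)=w_k .
\]

We first treat the averaging step. Condition on $\hx^{k-1}$ and $\theta^k$, and let $y(t)=x^k+e^{-2t/k}(\hx^{k-1}-x^k)$. The function $t\mapsto f(y(t))$ is Lipschitz. Wherever it is differentiable, the subgradient inequality on both sides of $t$ shows that its derivative is $\frac2k\langle\nabla f(y(t)),x^k-y(t)\rangle$. Since $\hx^k=y(\tau_k)$, identity \eqref{eq:exp} gives
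\begin{equation}\label{eq:avg}
\frac{\eta k}2(\Delta_k-\Delta_{k-1})=T\,\E w_k .
\end{equation}

For the mirror step, \eqref{eq:W} gives
\[
W(\theta^{k+1})-W(\theta^k)=-T\int_0^{a_k}w_k(s)\,ds-\eta a_k\langle g_k,\hx^k-x^*\rangle .
\]
Here $\langle g_k,\hx^k-x^*\rangle\ge f(\hx^k)-f(x^*)\ge0$, and the conditional mean of $a_k$ is at least $\frac12$. Therefore
\begin{equation}\label{eq:kick}
\E W(\theta^{k+1})-\E W(\theta^k)+\frac\eta2\Delta_k\le-T\,\E\int_0^{a_k}w_k(s)\,ds .
\end{equation}
Add \eqref{eq:avg} and \eqref{eq:kick} and sum over $k$. The terms $(k+1)\Delta_k-k\Delta_{k-1}$ telescope and $W\ge0$, so
\begin{equation}\label{eq:master}
\frac\eta2(N+1)\Delta_N\le\E W(\theta^1)+\frac\eta2\Delta_0+T\sum_{k=1}^N\E\Bigl[w_k-\int_0^{a_k}w_k(s)\,ds\Bigr].
\end{equation}
We have $W(\theta^1)\le R+\eta MD$, $\Delta_0\le MD$ and $\eta MD\le0.18R$. The first two terms on the right thus sum to at most $1.3R$.

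In the last sum of \eqref{eq:master}, write $w=\phi(w)+r(w)$. To the part with $\phi$ we apply Lemma~\ref{lem:volume}, with $\mathbf Z=\mathbf E^*$, $|\theta|=\|\theta\|_*/(\eta M)$ and
\[
U(y)=\eta\nabla f(y),\qquad\varphi(y,\theta)=\phi\Bigl(\frac\eta T\langle\nabla f(y),X(\theta)-y\rangle\Bigr),
\]
both extended by zero for $y\notin\intr Q$. Then $\xi_k'=(\hx^k,\theta^k)$, $\xi_k=(\hx^k,\theta^{k+1})$, $d=n$ and $c=1$. So this part is at most
\[
2n\Lambda+n+n\log(2.5N)+\log\tfrac53\le4.5\,n\Lambda .
\]
For the part with $r$, \eqref{eq:stab} gives $\|X(\theta^k-s\eta g_k)-x^k\|\le s\eta M/\sigma$. Hence
\[
w_k(s)\ge w_k-\frac{\eta^2M^2}{\sigma T}\,s=w_k-\frac s{32\beta}.
\]
By Lemma~\ref{lem:trunc} with $b=0$, applied conditionally at each iteration, this part is at most $0.1$.

Since $T=R/(n\Lambda)\le R$, the right-hand side of \eqref{eq:master} is at most $6R$. Thus $\Delta_N\le12R/(\eta(N+1))$, and substituting $\eta$ proves the theorem. \qed
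\end{proof}

In the Euclidean case the prox step is a projection, and we obtain the following bound.

\begin{corollary}\label{cor:ball}
Let $f$ be convex and $1$-Lipschitz on the Euclidean unit ball of $\mathbb R^n$, and let $0<\varepsilon\le\frac12$. With $\psi=\frac12\|\cdot\|_2^2$, Algorithm~\ref{alg:main} reaches expected error $\varepsilon$ using
\[
O\Bigl(\frac{\sqrt n}\varepsilon\log\frac n\varepsilon\Bigr)
\]
subgradients. It stores $O(n)$ real numbers and performs $O(n)$ real operations per subgradient.
\end{corollary}

\begin{remark}
Up to logarithmic factors, Corollary~\ref{cor:ball} improves on the $\varepsilon^{-2}$ subgradients of mirror descent whenever $\varepsilon\ll n^{-1/2}$. Cutting-plane methods need fewer subgradients there, but the method of \cite{JLSW} takes $\widetilde O(n^3)$ further operations. If a subgradient costs $O(n)$ operations, our total of $\widetilde O(n^{3/2}/\varepsilon)$ is below both $n/\varepsilon^2$ and $n^3$ for $n^{-3/2}\ll\varepsilon\ll n^{-1/2}$.
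\end{remark}

\begin{remark}
For $N$ equal to a small constant multiple of $n$, every randomized method has worst-case expected error $\Omega(N^{-1/2})$ in the setting of Corollary~\ref{cor:ball} \cite{BGP}. So $\sqrt n$ cannot be replaced by a smaller power of $n$ in Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
Exact sampling from $Q$ is not needed. If $\hx^0$ is uniform on a subset of $Q$ of volume $\varkappa^{-n}\vol(Q)$, such as a small ball, the right-hand side of \eqref{eq:fluct} is multiplied by $\varkappa^n$. Theorem~\ref{thm:main} then holds with $1+\log(\varkappa N)$ in place of $1+\log N$.
\end{remark}

\subsection{Lipschitz-free mirror descent with averaged queries}

Algorithm~\ref{alg:main} is well defined even if some subgradients exceed $M$ in norm. We use this to remove the Lipschitz assumption, together with the need to know $M$ and $N$. As in \cite{Xia,YA}, we track the largest norm seen so far.

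\begin{algorithm}[!ht]
\caption{Lipschitz-Free Mirror Descent with Averaged Queries.}\label{alg:free}
\begin{algorithmic}[1]
\REQUIRE $\bar x^0\in\intr Q$ with $G_0:=\|\nabla f(\bar x^0)\|_*>0$ (if $G_0=0$, then $\bar x^0$ is optimal).
\FOR{$j=1,2,\dots$}
\STATE Run Algorithm~\ref{alg:main} for $2^j$ iterations with $M=2G_{j-1}$.
\STATE Let $G_j$ be the maximum of $G_{j-1}$ and the subgradient norms of this run.
\STATE If $G_j\le2G_{j-1}$, let $\bar x^j$ be the output of the run. Otherwise let $\bar x^j=\bar x^{j-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Let $f$ be convex and continuous on $Q$. After $J\ge1$ stages, Algorithm~\ref{alg:free} has computed $N=2^{J+1}-1$ subgradients, the largest of their norms is $G_J$, and
\[
\E\left[\frac{f(\bar x^J)-f(x^*)}{G_J}\right]\le800\sqrt{\frac{nR}\sigma}\cdot\frac{\log_2^2(N+1)}{N+1}.
\]
\end{theorem}

\begin{proof}
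Put $e_j=2^j(f(\bar x^j)-f(x^*))/G_j\ge0$, so that $e_0\le D$. Let $A_j$ be the event $G_j\le2G_{j-1}$. Outside $A_j$ we have $e_j\le e_{j-1}$.

Condition on the first $j-1$ stages and put $M=2G_{j-1}$. Let $\widetilde f$ be the supremum of the constant $f(x^*)$ and of the affine functions $f(y)+\langle\nabla f(y),\cdot-y\rangle$ over all $y\in\intr Q$ with $\|\nabla f(y)\|_*\le M$. This function is convex and $M$-Lipschitz, and $f(x^*)\le\widetilde f\le f$ on $Q$. In particular $\min_Q\widetilde f=f(x^*)$. At each such $y$ we have $\widetilde f(y)=f(y)$, and we may take $\nabla\widetilde f(y)=\nabla f(y)$.

Run Algorithm~\ref{alg:main} on $\widetilde f$ with the random numbers of stage $j$. On $A_j$ the two runs coincide, and $\widetilde f=f$ at their output, which is a query point. Theorem~\ref{thm:main} and the inequality $G_j\ge G_{j-1}$ now give
\[
\E[e_j\mathbf 1_{A_j}]\le400\sqrt{nR/\sigma}\,(1+j).
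\]
Summing the inequalities $e_j\le e_{j-1}+e_j\mathbf 1_{A_j}$ gives $\E e_J\le400\sqrt{nR/\sigma}\,(J+1)^2$, which is the claim. \qed
\end{proof}

\begin{remark}
The corresponding ratio is $O(\sqrt{R/(\sigma N)})$ in \cite[Corollary~1]{YA}, where $R$ bounds the Bregman divergence between $x^*$ and the points of $Q$. As in that paper, the observed norms may be unbounded when $f$ is not Lipschitz. In fixed dimension, the bound of \cite{YA} implies convergence if they are $o(\sqrt N)$. Theorem~\ref{thm:free} implies convergence in probability if they are $o(N/\log^2N)$.
\end{remark}

\section{Mirror descent with averaged queries for constrained composite problem}\label{sec:comp}

Now let $x^*$ be a solution of
\begin{equation}\label{eq:comp}
\min_{x\in Q}F(x)=f(x)+h(x),
\end{equation}
where $h$ is non-negative and enters through the prox step. The method needs one more scalar, the accumulated step size $\Gamma_k$.

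\begin{algorithm}[!ht]
\caption{Composite Mirror Descent with Averaged Queries.}\label{alg:comp}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$, the parameters $\Lambda,\beta,T$ of \eqref{eq:param}, and $\eta=\sqrt{\sigma R}/(80M\Lambda\sqrt n)$.
\STATE Draw $\hx^0$, $\theta^1$, $\Gamma_1$ uniformly from $Q$, $\{\|\theta\|_*\le\eta M\}$, $[\eta/4,\eta/2]$, respectively.
\FOR{$k=1,2,\dots,N$}
\STATE $x^k=X(\theta^k,\Gamma_k)=\arg\min_{x\in Q}\{\psi(x)+\Gamma_kh(x)-\langle\theta^k,x\rangle\}$,
\STATE draw $\tau_k\sim\Exp(1)$ and set $\hx^k=x^k+e^{-2\tau_k/k}(\hx^{k-1}-x^k)$,
\STATE $g_k=\nabla f(\hx^k)$ and $w_k=\frac\eta T\bigl(\langle g_k,x^k-\hx^k\rangle+h(x^k)-h(\hx^k)\bigr)$,
\STATE draw $a_k\sim\mathcal A(\phi(w_k))$ and set $\theta^{k+1}=\theta^k-\eta a_kg_k$, \ $\Gamma_{k+1}=\Gamma_k+\eta a_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:comp}
Let $f$ and $h\ge0$ be convex and continuous on $Q$, with $\|\nabla f\|_*\le M$ on $\intr Q$. Then Algorithm~\ref{alg:comp}, applied to problem \eqref{eq:comp}, satisfies
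\[
\E F(\hx^N)-F(x^*)\le CM\sqrt{\frac{nR}\sigma}\cdot\frac{(1+\log N)^2}{N+1}+\frac{\E h(\hx^0)}{N+1},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\Delta_k=\E F(\hx^k)-F(x^*)$, $l_k(x)=\langle g_k,x\rangle+h(x)$ and
\[
x^k(s)=X(\theta^k-s\eta g_k,\Gamma_k+s\eta),\qquad w_k(s)=\frac\eta T\bigl(l_k(x^k(s))-l_k(\hx^k)\bigr).
\]
Along the curve $y(t)$ from the proof of Theorem~\ref{thm:main}, the function $h(y(t))$ is locally Lipschitz. By convexity, its derivative is at most $\frac2k(h(x^k)-h(y(t)))$. So \eqref{eq:avg} holds with ``$\le$''. Inequality \eqref{eq:kick} follows from \eqref{eq:W} as before, because $l_k(\hx^k)-l_k(x^*)\ge F(\hx^k)-F(x^*)\ge0$. Hence \eqref{eq:master} holds with $W(\theta^1,\Gamma_1)$ in place of $W(\theta^1)$. Since $h\ge0$,
\[
W(\theta^1,\Gamma_1)\le R+\eta MD+\frac\eta2h(x^*),\qquad\Delta_0\le MD+\E h(\hx^0)-h(x^*).
\]
The first two terms on the right of \eqref{eq:master} thus sum to at most $2R+\frac\eta2\E h(\hx^0)$.

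For the part of the sum with $\phi$, apply Lemma~\ref{lem:volume} on $\mathbf Z=\mathbf E^*\times\mathbb R$ with
\[
|(\theta,\Gamma)|=\max\Bigl\{\frac{\|\theta\|_*}{\eta M},\frac{8|\Gamma|}\eta\Bigr\},\qquad U(y)=(\eta\nabla f(y),-\eta).
\]
Here $\varphi$ is $\phi$ of the expression defining $w_k$, viewed as a function of $(\hx^k,\theta^k,\Gamma_k)$. We set $X(\theta,\Gamma)=X(\theta,0)$ for $\Gamma<0$, and $U=0$, $\varphi=0$ for $y\notin\intr Q$. The pair $(\theta^1,\Gamma_1)$ is uniform on a ball of radius $1$, and we have $d=n+1$ and $c=8$. So this part is at most $10n\Lambda$.

For the part with $r$, note that $\|\theta^k\|_*\le\eta M+M(\Gamma_k-\Gamma_1)\le4M\Gamma_k$. The optimality of $x^k$ gives
\[
\Gamma_k\bigl(h(x^k)-h(x^k(s))\bigr)\le\langle\theta^k,x^k-x^k(s)\rangle+R .
\]
Let $q=l_k(x^k)-l_k(x^k(s))$. By \eqref{eq:stab}, $q\ge0$ and
\[
q\le5M\|x^k-x^k(s)\|+\frac R{\Gamma_k}\le5M\sqrt{\frac{s\eta q}\sigma}+\frac R{\Gamma_k}\le\frac q2+\frac{25M^2\eta s}{2\sigma}+\frac R{\Gamma_k}.
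\]
Since $25\eta^2M^2/(\sigma T)=1/(32\beta)$, it follows that
\[
w_k(s)\ge w_k-\frac s{32\beta}-\frac{2R}T\cdot\frac\eta{\Gamma_k}.
\]
By Lemma~\ref{lem:trunc}, this part is at most $0.1+(3R/T)\sum_k\E[\eta/\Gamma_k]$.

It remains to bound the last sum. Given the past, $a_k\ge1$ with probability at least $\frac14e^{-1/2}$. Also $\eta/\Gamma_k\le4$, and $\log(1+u)\ge0.4u$ on $[0,4]$. Therefore $\E\log(\Gamma_{k+1}/\Gamma_k)\ge\frac1{20}\E[\eta/\Gamma_k]$. Summing and using Jensen's inequality,
\[
\sum_{k=1}^N\E\frac\eta{\Gamma_k}\le20\log\frac{4\,\E\Gamma_{N+1}}\eta\le20\log(2+6N)\le60\Lambda .
\]
Altogether $\frac\eta2(N+1)\Delta_N\le200R\Lambda+\frac\eta2\E h(\hx^0)$, and substituting $\eta$ proves the theorem. \qed
\end{proof}

\begin{remark}
Yuan and Alkousa \cite{YA} observed that $h$ contributes $O(1/N)$ to the error of their method, while $f$ contributes $O(N^{-1/2})$. In Theorem~\ref{thm:comp}, for fixed $n$, both contributions are of order $1/N$ up to logarithmic factors.
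\end{remark}

\section*{Conclusion}

When the weak ergodic average is used as the query point, a randomized choice of weights and step sizes takes mirror descent from $N^{-1/2}$ to an expected error of $\widetilde O(\sqrt n/N)$ on Lipschitz convex problems. This holds in every geometry covered by Assumption~\ref{ass:psi}, and it extends to Lipschitz-free step sizes and to composite problems. The analysis assumes exact subgradients and exact real arithmetic, and we have not optimized the constants. We do not know whether randomization is necessary, or whether a method with $O(n)$ storage can improve on $1/N$ with a constant polynomial in $n$.

\end{document}
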